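\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Distributed Optimization via Kernelized Bandits:\\ A Counterexample and a Short Proof of a Corrected Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed kernelized bandit problem, $N$ agents on a graph maximize the average of $N$ unknown functions, and each agent can sample only one of them. The main theorem of Rai and Mou (arXiv:2312.04719) is a regret bound for their algorithm MA-IGP-UCB. We show that this theorem is false as stated: for arbitrarily large $T$, there is a two-agent instance on which the regret is $T/5$ under every tie-breaking rule, while the claimed bound is $\mathcal{O}(T^{3/4}\sqrt{\log T})$. We then repair it with one change to the algorithm. Each agent uses its own posterior standard deviation as the exploration bonus, in place of a consensus estimate. For this rule and any regularization parameter $\lambda\ge1$, we prove a bound stronger than the claimed one, with the same confidence parameter and without its factor of order $N^2$. The proof is short and self-contained. It rests on one least-squares identity and a two-line averaging inequality.
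\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} a network of agents that wish to maximize the average of their local functions. These functions are unknown, may be non-convex, and are accessible only through noisy samples. Rai and Mou \cite{RM} formulated this task as a kernelized bandit problem. In their algorithm, MA-IGP-UCB, each agent tracks the network averages of the posterior means and standard deviations, and maximizes the resulting upper confidence bound (UCB). Their main result \cite[Theorem 1]{RM} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
R(T)\le 2\beta_T\Big(1+\frac{2(N-1)N}{1-\rho}\Big)\sqrt{4T\lambda\gamma_T}+\frac{N(N-1)B\rho}{1-\rho}+4B .
\end{equation}
Here $1-\rho$ is the spectral gap of the network, and the other symbols are recalled below.

The difficulty is that different agents sample different points. The loss at the action $x_{j,t}$ of agent $j$ depends on the uncertainty $\sigma_{i,t-1}(x_{j,t})$ of every agent $i$, but the information gain controls these terms only when $i=j$. Lemma 2 of \cite{RM} applies it to all pairs $(i,j)$. The proof in \cite{RM} also multiplies entrywise inequalities by matrices whose entries have both signs.

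These gaps cannot be closed, because \eqref{eq:claim} is false. We therefore do not prove the theorem as printed. We disprove it, and we give a short proof of a stronger bound for a simpler algorithm.

\subsection{Related work}

\textit{a) Distributed Optimization:} The update used in \cite{RM} is dynamic average consensus \cite{ZM,CCR}. Its error is controlled by the spectral gap and the total movement of the tracked signals. We use this argument in the form familiar from gradient tracking \cite{QL}.

\textit{b) Cooperative Bandits:} The model, the consensus update and the target bound are those of \cite{RM}. We know of no other proof of \eqref{eq:claim} and of no earlier correction. The closest precedent for our decision rule is Gossip\_UCB \cite{ZZLL}, which treats finitely many arms and adds a locally computed bonus to a tracked mean. It keeps the agents' uncertainties comparable by exchanging sample counts and forcing lagging agents to catch up. Our averaging inequality (Lemma \ref{lem:avg}) makes such a mechanism unnecessary for the bound proved here.

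\textit{c) Gaussian Process Bandit Optimization:} The information-gain analysis is due to Srinivas et al.\ \cite{SKKS}. The confidence interval in Lemma \ref{lem:one} is known \cite{APS,CG}, and the case $\nu=1$ of our inequality \eqref{eq:tail} appears in \cite{FR}. We derive it from the classical least-squares recursion \cite{LW} and Gaussian mixing \cite{PKL}, because the same calculation also bounds the total movement of the posterior mean.

\subsection{Contributions}

\begin{itemize}
\item We delete the consensus on standard deviations from MA-IGP-UCB. For the resulting algorithm and $\lambda\ge1$, we prove \eqref{eq:claim} with $2(N-1)N$ replaced by $1$ and both additive terms removed (Theorem \ref{thm:main}). Remark \ref{rem:lambda} covers $\lambda<1$.
\item The proof treats a single round at a time. It avoids the unrolled consensus recursion and the Hadamard products of \cite{RM}, and it uses no lemma of that paper. Its only external probabilistic tool is Ville's inequality.
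\item We show that the unmodified algorithm violates \eqref{eq:claim} for every $\lambda>0$ (Theorem \ref{thm:counter}), so a correction is necessary.
\end{itemize}

Sections \ref{sec:problem} and \ref{sec:prelim} give the model and background. Section \ref{sec:alg} describes both decision rules, Section \ref{sec:bounds} states the regret bounds, and Section \ref{sec:counter} states the counterexample. Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\textit{Notations:} $\mathbf 1$ is the all-ones vector in $\R^N$, and $J=\mathbf 1\mathbf 1^\top/N$. For $g$ in a Hilbert space, $gg^\top$ is the operator $h\mapsto\ip{g}{h}g$. Sums over $i$ run from $1$ to $N$.

\section{Problem Formulation}\label{sec:problem}

The agents are the vertices of a connected undirected graph, and $\mathcal N_i$ is the set of neighbors of agent $i$. In round $t$, agent $i$ picks $x_{i,t}$ in a compact convex set $\D\subset\R^d$ and observes $y_{i,t}=f_i(x_{i,t})+\epsilon_{i,t}$. Let $x^*$ maximize $F=\frac1N\sum_i f_i$. The cumulative regret is
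\[
R(T)=\sum_{t=1}^T r_t,\qquad r_t=F(x^*)-\frac1N\sum_i F(x_{i,t}).
\]
We keep both assumptions of \cite{RM}. As is implicit there, maxima are attained and maximizers are chosen measurably.

\begin{assumption}\label{as:noise}
There is a known $\eta\ge0$ such that $\E[e^{\theta\epsilon_{i,t}}\mid\mathcal F_{i,t-1}]\le e^{\theta^2\eta^2/2}$ for all $i$, $t$ and $\theta\in\R$. Here $\mathcal F_{i,t-1}$ is generated by $x_{i,1},\dots,x_{i,t}$ and $\epsilon_{i,1},\dots,\epsilon_{i,t-1}$.
\end{assumption}

\begin{assumption}\label{as:rkhs}
Every $f_i$ lies in the reproducing kernel Hilbert space $H$ of a kernel $k$ with $k(x,x)\le1$, and $\|f_i\|_k\le B$ for a known $B$.
\end{assumption}

\section{Preliminaries: Posterior Estimates and Information Bound}\label{sec:prelim}

Fix an agent and drop its index. Let $\phi(x)=k(x,\cdot)$ and $\phi_t=\phi(x_t)$. In feature form, the Gaussian process posterior with regularization parameter $\lambda>0$ is
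\begin{equation}\label{eq:post}
V_t=I+\frac1\lambda\sum_{s\le t}\phi_s\phi_s^\top,\qquad
V_t\mu_t=\frac1\lambda\sum_{s\le t}y_s\phi_s,\qquad
\sigma_t^2(x)=\ip{\phi(x)}{V_t^{-1}\phi(x)}\le1 .
\end{equation}
Let $K_t=[k(x_r,x_s)]_{r,s\le t}$. The maximum information gain $\gamma_t$ is the supremum of $\frac12\ln\det(I+K_t/\lambda)$ over all sequences of $t$ points. It is nondecreasing, and $\gamma_0=0$. Put $c_t=\lambda/(\lambda+\sigma_{t-1}^2(x_t))$. Taking successive Schur complements gives, as in \cite{SKKS},
\begin{equation}\label{eq:det}
\sum_{s\le t}\ln(1/c_s)=\ln\det(I+K_t/\lambda)\le2\gamma_t .
\end{equation}
For $\lambda\ge1$ we have
\begin{equation}\label{eq:info}
\sum_{t\le T}\sigma_{t-1}(x_t)\le\sqrt{4T\lambda\gamma_T},\qquad\quad k(x,x)\le2\lambda\gamma_2 .
\end{equation}
The first inequality follows from Cauchy--Schwarz and \eqref{eq:det}, since $\sigma^2_{t-1}(x_t)\le(\lambda+1)(1-c_t)\le2\lambda\ln(1/c_t)$. For the second, sampling $x$ twice gives $2\gamma_2\ge\ln(1+2k(x,x)/\lambda)$, and $\ln(1+2a)\ge a$ on $[0,1]$.

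\section{Algorithm}\label{sec:alg}

Let $w_{ij}$ be symmetric edge weights with Laplacian $L$, and let $P=I-L$. We need only that $\rho=\|P-J\|_2<1$. This number is $|\lambda_2|$ in \cite{RM}. The condition holds for the Metropolis weights $w_{ij}=1/(1+\max\{|\mathcal N_i|,|\mathcal N_j|\})$.\footnote{The formula printed in \cite{RM} uses the smaller of the two degrees. The two formulas agree on complete graphs, and hence in our counterexample.}

Each agent computes its posterior $(\mu_{i,t},\sigma_{i,t})$ from its own data. MA-IGP-UCB starts from $\overline\mu_{i,0}=0$ and $\overline\sigma_{i,0}=\sigma_{i,0}$, and runs
\begin{align}
\overline\mu_{i,t}&=\textstyle\sum_jP_{ij}\,\overline\mu_{j,t-1}+\mu_{i,t}-\mu_{i,t-1},\label{eq:mu}\\
\overline\sigma_{i,t}&=\textstyle\sum_jP_{ij}\,\overline\sigma_{j,t-1}+\sigma_{i,t}-\sigma_{i,t-1}.\label{eq:sigma}
\end{align}
In round $t$, agent $i$ maximizes the index $\overline\mu_{i,t-1}+\beta_t\overline\sigma_{i,t-1}$, where
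\[
\beta_t=B+\eta\sqrt{2(\gamma_{t-1}+1+\ln(N/\delta))}.
\]
Since $\mathbf 1^\top P=\mathbf 1^\top$, the updates preserve sums:
\begin{equation}\label{eq:sum}
\textstyle\sum_i\overline\mu_{i,t}=\sum_i\mu_{i,t},\qquad\sum_i\overline\sigma_{i,t}=\sum_i\sigma_{i,t}.
\end{equation}

Algorithm \ref{alg:local} differs only in using $\sigma_{i,t-1}$ in place of $\overline\sigma_{i,t-1}$. It has no use for \eqref{eq:sigma}, so each agent transmits just one function per round, its estimate of $F$.

\begin{algorithm}[h]
\caption{MA-IGP-UCB with a local bonus (for agent $i$)}\label{alg:local}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Choose $x_{i,t}\in\argmax_{x\in\D}\ \overline\mu_{i,t-1}(x)+\beta_t\,\sigma_{i,t-1}(x)$
\State Observe $y_{i,t}$ and compute $\mu_{i,t},\sigma_{i,t}$ by \eqref{eq:post}
\State Receive $\overline\mu_{j,t-1}$ from each $j\in\mathcal N_i$ and compute $\overline\mu_{i,t}$ by \eqref{eq:mu}
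\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Bounds}\label{sec:bounds}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:noise} and \ref{as:rkhs} hold, and let $\lambda\ge1$ and $\delta\in(0,1)$. Ties may be broken arbitrarily.

(a) With probability at least $1-\delta$, Algorithm \ref{alg:local} satisfies, for all $T\ge1$,
\begin{equation}\label{eq:main}
R(T)\le2\beta_T\Big(1+\frac1{1-\rho}\Big)\sqrt{4T\lambda\gamma_T}.
\end{equation}
If $N=1$, the term $1/(1-\rho)$ may be omitted. In particular, Algorithm \ref{alg:local} satisfies \eqref{eq:claim} for every $N$.

(b) With probability at least $1-\delta$, the unmodified MA-IGP-UCB satisfies, for all $T\ge1$,
\[
R(T)\le\frac2N\sum_{t\le T}\sum_i\beta_t\,\overline\sigma_{i,t-1}(x_{i,t})+\frac{2\beta_T}{1-\rho}\sqrt{4T\lambda\gamma_T}.
\]
\end{theorem}

A single agent's index need not be an upper bound on $F$, but the average of the indices is. At every point, this average is at most the average of the agents' maximal index values. We apply that observation both at $x^*$ and at the agents' own actions. The resulting bound evaluates each agent's bonus only at that agent's action, so the cross terms $\sigma_{i,t-1}(x_{j,t})$ never have to be estimated.

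\begin{corollary}[Complete graph]\label{cor:complete}
On the complete graph with Metropolis weights, $P=J$ and $\rho=0$. Theorem \ref{thm:main}(a) then reads $R(T)\le4\beta_T\sqrt{4T\lambda\gamma_T}$.
\end{corollary}

This is the bound of \cite[Corollary 1]{RM} without its additive term.

\begin{remark}\label{rem:lambda}
The confidence bound that \cite{RM} takes from \cite{CG} is stated there for $\lambda=1+2/T$, which Theorem \ref{thm:main} covers. For $\lambda<1$, Theorem \ref{thm:main} holds with $\eta/\sqrt\lambda$ in place of $\eta$ in $\beta_t$, and $\sqrt{4T\gamma_T}$ in place of $\sqrt{4T\lambda\gamma_T}$. Indeed, the proof uses $\lambda\ge1$ only in $\eta^2/\lambda\le\eta^2$ and in \eqref{eq:info}. For $\lambda<1$, the derivation of \eqref{eq:info} gives the same inequalities with $1$ in place of $\lambda$.

Some such adjustment is needed even for one agent. Take $B=1$, $\eta=0$, nine orthonormal feature vectors of reward $0$, and a tenth orthogonal one of norm and reward $1/2$. Place them on an interval as in the proof of Theorem \ref{thm:counter}. The first nine rounds play the nine unit vectors, so $R(9)=9/2$, whereas the right side of \eqref{eq:claim} tends to $4$ as $\lambda\to0$.
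\end{remark}

\section{Counterexample}\label{sec:counter}

The first sum in Theorem \ref{thm:main}(b) can be of order $T$.

\begin{theorem}\label{thm:counter}
Let $\lambda,B>0$ and $T=n^2$ for an integer $n\ge2$. Consider two adjacent agents, so that $P=J$, with noiseless observations ($\eta=0$). There are an interval $\D$, a continuous kernel, and functions $f_1,f_2$ satisfying Assumption \ref{as:rkhs}, such that $\gamma_T\le(2n+1)\ln(1+T/\lambda)$ and MA-IGP-UCB has
\[
R(T)=BT/5
\]
however ties are broken.
\end{theorem}

On this instance the right side of \eqref{eq:claim} is $20B\sqrt{T\lambda\gamma_T}+4B$, which is $\mathcal O(BT^{3/4}\sqrt{\log T})$ for fixed $\lambda$. Thus \eqref{eq:claim} fails with probability one for large $n$. For example, if $B=\lambda=1$ and $n=10^6$, the regret is $2\cdot10^{11}$ and the claimed bound is below $1.5\cdot10^{11}$. The smaller bound of \cite[Corollary 1]{RM} fails as well.

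In the construction, the two agents slightly prefer opposite halves of a large set of worthless actions. Many of these actions are never sampled by one of the agents. Their averaged standard deviation therefore stays large, and they keep outranking the optimum.

\section{Discussion and Conclusion}\label{sec:conclusion}

A consensus bonus rewards an agent for uncertainty that only other agents can remove, and this is why \eqref{eq:claim} fails. A local bonus rewards it only for uncertainty that its own samples reduce. With that change the single-agent analysis carries over, and the network contributes one term, the error in tracking the mean.

\textbf{Future work.} The kernel in Theorem \ref{thm:counter} is built for the purpose and depends on $T$. We do not determine whether the unmodified algorithm has sublinear regret for a fixed squared exponential or Mat\'ern kernel. We also make no claim about the delayed algorithm of \cite[Theorem 2]{RM}, whose analysis relies on the same Lemma 2 of that paper.

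\appendix

\begin{lemma}\label{lem:one}
Under the hypotheses of Theorem \ref{thm:main}, for either algorithm, with probability at least $1-\delta$ we have, for all $i$, $t\ge1$ and $x\in\D$,
\[
|\mu_{i,t-1}(x)-f_i(x)|\le\beta_t\,\sigma_{i,t-1}(x),\qquad
\sum_{s=1}^{t-1}\|\mu_{i,s}-\mu_{i,s-1}\|_k^2\le2\beta_t^2 .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:one}.}
Fix an agent and drop its index. Put
\[
\xi_t=y_t-\mu_{t-1}(x_t),\qquad\Delta_t=\mu_t-\mu_{t-1},\qquad\Phi_t=\ip{\mu_t-f}{V_t(\mu_t-f)} .
\]
By \eqref{eq:post}, $V_t\Delta_t=\xi_t\phi_t/\lambda$ and $V_t^{-1}\phi_t=c_tV_{t-1}^{-1}\phi_t$. Hence
\[
\Delta_t(x_t)=(1-c_t)\xi_t,\qquad \lambda\|\Delta_t\|_k^2\le\lambda\ip{\Delta_t}{V_{t-1}\Delta_t}=c_t(1-c_t)\xi_t^2 .
\]
Let $h_t=\mu_{t-1}(x_t)-f(x_t)=\epsilon_t-\xi_t$. Expanding $\mu_t-f=(\mu_{t-1}-f)+\Delta_t$ gives
\[
\lambda(\Phi_t-\Phi_{t-1})=h_t^2+2h_t\xi_t+(1-c_t)\xi_t^2=\epsilon_t^2-c_t\xi_t^2 .
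\]
Since $\Phi_0\le B^2$, the last two displays yield, for $\nu=1$ and $\nu=2$,
\begin{equation}\label{eq:energy}
\Phi_t+(\nu-1)\sum_{s\le t}\|\Delta_s\|_k^2\le B^2+\frac1\lambda\sum_{s\le t}(\epsilon_s^2-c_s^\nu\xi_s^2).
\end{equation}

We claim that for each $\nu$, with probability at least $1-\delta/(2N)$,
\begin{equation}\label{eq:tail}
\sum_{s\le t}(\epsilon_s^2-c_s^\nu\xi_s^2)\le2\eta^2\big(\nu\gamma_t+\ln(2N/\delta)\big)\quad\text{for all }t .
\end{equation}
If $\eta=0$, the noise vanishes and this is clear. Let $\eta>0$, $\alpha\in(0,1]$ and $h\in\R$. The function $e\mapsto\exp\big((e^2-\alpha(e-h)^2)/2\eta^2\big)$ is a positive mixture of the functions $e\mapsto\exp(\theta e)$, because $\exp((1-\alpha)e^2/2\eta^2)=\E\exp(\sqrt{1-\alpha}\,Ze/\eta)$ for a standard normal $Z$. Its mean under an $\eta$-sub-Gaussian law is therefore at most its mean under $\mathcal N(0,\eta^2)$, which is
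\[
\frac1{\sqrt{2\pi}\,\eta}\int_\R\exp\big(-\alpha(e-h)^2/2\eta^2\big)\,de=\alpha^{-1/2}.
\]
Apply this conditionally on $\mathcal F_{s-1}$, with $\alpha=c_s^\nu$ and $h=h_s$. It shows that
\[
\prod_{s\le t}c_s^{\nu/2}\exp\big((\epsilon_s^2-c_s^\nu\xi_s^2)/2\eta^2\big)
\]
is a nonnegative supermartingale starting at $1$. By Ville's inequality \cite{Ville}, the probability that such a process ever exceeds $2N/\delta$ is at most $\delta/(2N)$. Together with \eqref{eq:det}, this proves \eqref{eq:tail}.

Take a union bound over the agents and the two values of $\nu$. Since $\lambda\ge1$ and $\ln2<1$, the right side of \eqref{eq:energy} is then at most $\nu\beta_{t+1}^2$. The case $\nu=2$ gives the second assertion. The case $\nu=1$ gives the first, because $|\mu_t(x)-f(x)|\le\sqrt{\Phi_t}\,\sigma_t(x)$ by Cauchy--Schwarz. \done

\begin{lemma}\label{lem:avg}
Let $M,u_1,\dots,u_N$ be functions on $\D$, let $x_i$ maximize $u_i$, and put $U=\frac1N\sum_iu_i$. If $|F-M|\le U-M$ on $\D$, then
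\[
F(x^*)-\frac1N\sum_iF(x_i)\le\frac2N\sum_i\big(u_i(x_i)-M(x_i)\big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:avg}.}
Let $W=\frac1N\sum_iu_i(x_i)$. Then $U\le W$ everywhere, so $2M-W\le F\le W$ everywhere. Hence $F(x^*)-F(x_i)\le2W-2M(x_i)$. Average over $i$. \done

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Work on the event of Lemma \ref{lem:one}. Let $s_{i,t}=\sigma_{i,t}$ in case (a) and $s_{i,t}=\overline\sigma_{i,t}$ in case (b). Put $M_t=\frac1N\sum_i\mu_{i,t}$ and $E_{i,t}=\overline\mu_{i,t}-M_t$. In round $t$, agent $i$ maximizes $u_i=\overline\mu_{i,t-1}+\beta_ts_{i,t-1}$. By \eqref{eq:sum} and Lemma \ref{lem:one},
\[
U-M_{t-1}=\frac{\beta_t}N\sum_i\sigma_{i,t-1}\ge|F-M_{t-1}| .
\]
Lemma \ref{lem:avg} therefore gives
\begin{equation}\label{eq:round}
r_t\le\frac{2\beta_t}N\sum_is_{i,t-1}(x_{i,t})+\frac2N\sum_iE_{i,t-1}(x_{i,t}).
\end{equation}
In case (a), the first term sums over $t\le T$ to at most $2\beta_T\sqrt{4T\lambda\gamma_T}$, by \eqref{eq:info}. In case (b) we leave it as it is.

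The second term vanishes if $N=1$ or $t=1$, so assume $T\ge2$. Give $H^N$ the norm $\|g\|^2=\frac1N\sum_i\|g_i\|_k^2$. Stack the errors $E_{i,t}$ into $E_t$ and the increments $\mu_{i,t}-\mu_{i,t-1}$ into $\Delta_t$. By \eqref{eq:mu} and \eqref{eq:sum},
\[
E_t=(P-J)E_{t-1}+(I-J)\Delta_t,\qquad\text{so}\qquad\|E_t\|\le\rho\|E_{t-1}\|+\|\Delta_t\| .
\]
Sum this inequality, and use $E_0=0$, Cauchy--Schwarz and Lemma \ref{lem:one}:
\[
(1-\rho)\sum_{t=1}^{T-1}\|E_t\|\le\sum_{t=1}^{T-1}\|\Delta_t\|\le\beta_T\sqrt{2T}.
\]
By \eqref{eq:info}, $|g(x)|\le\sqrt{2\lambda\gamma_T}\,\|g\|_k$ for all $g\in H$. The second term of \eqref{eq:round} is thus at most $2\sqrt{2\lambda\gamma_T}\,\|E_{t-1}\|$, and it sums to at most $2\beta_T\sqrt{4T\lambda\gamma_T}/(1-\rho)$. \done

\noindent\textbf{Proof of Theorem \ref{thm:counter}.}
Here $\beta_t=B$. Scaling $B$ and the $f_i$ together does not change the actions, so take $B=1$.

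\smallskip\textit{Step 1: The instance.}
Let $z,e_*,e_{\pm1},\dots,e_{\pm2n}$ be an orthonormal basis of $\R^{4n+2}$. The \emph{arms} are the vectors
\[
z,\qquad-z,\qquad p_*=e_*/3,\qquad p_{\pm j}=a_je_{\pm j}\pm bz\quad(1\le j\le2n).
\]
For now $a_j=3/4$ and $b=1/4$. Step 3 perturbs these values slightly. List the arms as $A_1,\dots,A_{4n+3}$, and on $\D=[1,8n+7]$ define
\[
\psi(x)=\sum_l\max\{0,1-|x-2l|\}\,A_l,\qquad k(x,x')=\ip{\psi(x)}{\psi(x')},\qquad f_i(x)=\ip{\theta_i}{\psi(x)},
\]
where $\theta_1=(3e_*+4z)/5$ and $\theta_2=(3e_*-4z)/5$. Assumption \ref{as:rkhs} holds. The bound on $\gamma_T$ holds because $K_T$ has rank at most $4n+2$ and eigenvalues at most $T$. The function $F$ attains its maximum $1/5$ at $p_*$ and vanishes at every other arm. So it suffices to show that, up to round $T$, the agents play only arms other than $p_*$.

Each $\psi(x)$ is an arm times a number in $[0,1]$, and every index is positively homogeneous in $\psi(x)$. Hence, whenever some arm has a positive index, all maximizers are arms.

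Let $S$ be the isometry that negates $z$, fixes $e_*$, and exchanges $e_j$ with $e_{-j}$. It exchanges $\theta_1$ with $\theta_2$, and $p_j$ with $p_{-j}$. Call a history \emph{mirrored} if, in each round, agent 1 plays an arm $p\ne p_*$ and agent 2 plays $Sp$. Here we do not distinguish playing $z$ from playing $-z$, since they give the same posterior.

Along a mirrored history, write $u_t=\mu_{1,t}+\sigma_{1,t}$ as a function of the arm. The corresponding function for agent 2 is $u_t\circ S$. By \eqref{eq:mu}--\eqref{eq:sum}, the index of agent 1 in round $t+1\ge2$ is
\begin{equation}\label{eq:index}
I_t(p)=\tfrac12\big(u_{t-1}(p)+u_{t-1}(Sp)\big)+\big(u_t(p)-u_{t-1}(p)\big),
\end{equation}
and that of agent 2 is $I_t\circ S$. Also $I_t(p_*)=1/3$, because $p_*$ is orthogonal to all played arms.

\smallskip\textit{Step 2: Comparing indices.}
Fix a mirrored history. For $j\neq0$, let $m_{j,t}$ count the plays of $p_j$ by agent 1 up to round $t$, and let $m_{0,t}$ count its plays of $\pm z$. Suppressing $t$, put
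\[
\kappa_j=\frac{\lambda}{\lambda+9m_j/16},\qquad
\frac1v=1+\frac{m_0}\lambda+\frac19\sum_{j\ne0}(1-\kappa_j),\qquad
w=z-\frac13\sum_{j\ne0}\operatorname{sgn}(j)(1-\kappa_j)e_j .
\]
Every play strictly decreases $v$. Block inversion in \eqref{eq:post}, with features $\psi$, gives
\[
V^{-1}=e_*e_*^\top+\sum_{j\ne0}\kappa_je_je_j^\top+v\,ww^\top .
\]
Without noise, the posterior mean at $p$ is $\ip{\theta_1-V^{-1}\theta_1}{p}$. Since $\ip{w}{p_{\pm j}}=\pm\kappa_{\pm j}/4$ for $j>0$, we obtain
\[
u(p_{\pm j})=g_\pm(\kappa_{\pm j},v),\qquad g_\pm(\kappa,v)=\pm\frac{1-\kappa v}5+\frac Q4,\qquad Q=\sqrt{9\kappa+\kappa^2v}.
\]
For $\kappa,v\in(0,1]$ we have $3\kappa\le Q\le4$, and therefore
\begin{equation}\label{eq:signs}
\partial_vg_+=-\frac\kappa5+\frac{\kappa^2}{8Q}<0,\qquad
\partial_vg_-=\frac\kappa5+\frac{\kappa^2}{8Q}>0,\qquad
\partial_\kappa g_+\ge-\frac15+\frac9{32}>0 .
\end{equation}

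Call $j\in\{1,\dots,2n\}$ \emph{open} at time $t$ if $m_{-j,t}=0$. For open $j$, the first term of \eqref{eq:index} at both $p_j$ and $p_{-j}$ is
\[
G_j=\tfrac12\big(g_+(\kappa_{j,t-1},v_{t-1})+g_-(1,v_{t-1})\big)>3/8 .
\]
By \eqref{eq:signs}, $G_j$ decreases with $m_{j,t-1}$, and $I_t(p_{-j})<G_j$. Moreover $I_t(p_j)>G_j$, unless agent 1 played $p_j$ in round $t$. Consequently, if $l$ is open at time $t$ and agent 1 did not play $p_l$ in round $t$, then
\begin{equation}\label{eq:key}
I_t(p_l)>1/3,\qquad\text{and}\qquad I_t(p_l)>I_t(p_{-j})\ \text{ for every open $j$ with }m_{j,t-1}\ge m_{l,t-1}.
\end{equation}

\smallskip\textit{Step 3: Removing ties.}
There are finitely many mirrored histories of length less than $T$. So the strict inequalities \eqref{eq:key} for all of them, and $\|p_{\pm j}\|<1$, persist on a neighborhood of the chosen parameters $(a_1,\dots,a_{2n},b)$.

Fix such a history, of length $t\ge1$, an arm $p\in\{p_j,p_{-j}\}$, and another arm $p'$. The difference $I_t(p)-I_t(p')$ is real analytic in the parameters on $(0,\infty)^{2n}\times\R$. It is not identically zero, as three cases show.
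\begin{itemize}
\item Suppose $p'\ne Sp$. At $b=0$, $I_t(p')$ does not depend on $a_j$, while $I_t(p)/a_j\to1$ as $a_j\to0$.
\item Suppose $p'=Sp$ and agent 1 played one of the two in round $t$. At $b=0$, that arm has the strictly smaller index.
\item Suppose $p'=Sp$ and agent 1 played neither in round $t$. At the original parameters, \eqref{eq:signs} gives $I_t(p_j)>I_t(p_{-j})$.
\end{itemize}
The zero sets of these finitely many functions have measure zero. Choose parameters in the neighborhood and outside all of them. Then \eqref{eq:key} holds, and no $p_{\pm j}$ is tied with another arm after any of these histories.

\smallskip\textit{Step 4: Counting.}
Let $q_t$ be the number of $j\in\{1,\dots,2n\}$ that are not open at time $t$. We show by induction on $t\le T$ that the actual history is mirrored, and that
\begin{equation}\label{eq:inv}
q_t<n,\qquad m_{l,t}\ge q_t\ \text{ for every open }l .
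\end{equation}
In round 1 the index is the norm of the feature vector. Both agents play $\pm z$, and $q_1=0$.

Suppose the claim holds up to some $t<T$. More than $n$ values of $l$ are open, so \eqref{eq:key} applies to one of them. Agent 1 therefore plays an arm other than $p_*$ in round $t+1$. By Step 3 its maximizer is unique up to the sign of $z$, so agent 2 plays the mirror image.

If that arm is not $p_{-j}$ for an open $j$, then $q_{t+1}=q_t$ and \eqref{eq:inv} persists. Suppose it is. By \eqref{eq:key} with $l=j$, agent 1 must have played $p_j$ in round $t$. Thus $t\ge2$ and $m_{j,t-1}\ge q_{t-1}=q_t$. For every other open $l$, \eqref{eq:key} now forces $m_{l,t-1}>m_{j,t-1}$. Hence $m_{l,t+1}\ge q_t+1=q_{t+1}$.

Finally, if $q_{t+1}=n$, then $n$ open arms would each have been played at least $n$ times after round 1. This is impossible, since $t+1\le n^2$. The induction is complete, and each of the $T$ rounds has regret $1/5$. \done

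\end{document}
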